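# Incomplete Spatial U-Quantiles with Explosive Kernels: the Breakdown Cost of Evaluating Fewer Subsets

Claude

*Autonomous unpublished manuscript*

**Abstract**

A spatial U-quantile of order $m$ requires a kernel evaluation at every $m$-subset of $n$ observations. We determine how much of its breakdown point must be given up if only $Dn$ subsets are used, chosen in advance and weighted arbitrarily. The order $m$ is fixed and the kernel is assumed *explosive*: outliers can drive all evaluations involving them to infinity in a common direction, which for a noncentral quantile must be that of its index. This covers the Hodges-Lehmann estimators, the Theil-Sen slope, and the Zhou-Serfling dispersion estimators. For large $n$, the least possible loss has exact order $D^{-1}$ if $m=2$, $(D\log D)^{-1/2}$ if $m=3$, and $D^{-1/2}$ if $m\ge4$. Here $2\le D\le n^{1-\varepsilon}$ for $m=2$, and $2\le D\le n^{2-\varepsilon}$ otherwise, with $\varepsilon>0$ fixed.

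*AMS 2020 Subject Classification:* Primary 62G35; Secondary 62H12, 05C65.

*Key words and phrases:* spatial quantiles; incomplete U-statistics; breakdown point; optimal design; hypergraph discrepancy.

## 1 Introduction and preliminaries

Zhou and Serfling (2008) introduced spatial U-quantiles and used them to construct dispersion estimators with breakdown point (BP) $1-2^{-1/m}$, where $m$ is the order of the kernel. As $\binom nm$ evaluations are seldom affordable, their Remark A proposes retaining a random or systematic selection. For *efficiency* this proposal is well understood. Following Blom (1976) and Brown and Kildea (1978), Hössjer (1996) showed in the univariate case that, under general conditions, $N$ evaluations lose nothing asymptotically once $N/n\to\infty$. See Kong and Zheng (2020) for more recent designs.

Here we ask the corresponding question for *robustness*. Rousseeuw (1993) used blocks to guarantee that at least one selected subset is free of outliers. A median needs half of them to be, and we know of no earlier determination of the best BP attainable at a given cost.

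Our main result (Theorem 1.1) bounds the BP of every design and gives designs that match the order of the loss. Section 2 contains examples, including an exact solution for pairs under bounded replication. The theorem is proved in Section 3, using two Gaussian inequalities from the Appendix.

### 1.1 Designs and their breakdown points

Let $h$ be a symmetric $\mathbb R^d$-valued kernel with $m\ge2$ arguments. For an $m$-subset $e$ of $[n]=\{1,\dots,n\}$, let $h_e$ be its value at the observations $X_i$, $i\in e$. A *design* is a probability distribution $w=(w_e)$ on these subsets, not depending on the data. Its *size* is the number of $e$ with $w_e>0$. For $\|u\|<1$, an *incomplete spatial U-quantile* is a minimizer of
$$\Phi(\theta)=\sum_e w_e\{\|h_e-\theta\|-\|h_e\|\}-\langle u,\theta\rangle .$$

At a given sample, $\mathrm{BP}(w)$ is the least fraction of observations whose replacement can make the minimizers arbitrarily large, and is 1 if no replacement does so. A randomly drawn design is assessed by the BP of its realization.

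Call $h$ *explosive* in the direction of a unit vector $v$, at the given sample, if the following holds. For each $U\subset[n]$ there is a sequence of replacements of $X_i$, $i\in U$, along which $\|h_e\|\to\infty$ and $h_e/\|h_e\|\to v$ for all $e$ meeting $U$. Put
$$\rho=\Big(\frac{1+\|u\|}2\Big)^{1/m},\qquad f(x)=\sum_e w_e\prod_{i\in e}x_i,\qquad \bar x=\frac1n\sum_i x_i .$$

The next lemma is the usual breakdown argument for spatial medians and quantiles (Kemperman, 1987; see also Konen and Paindaveine).

**Lemma 1.1** *Let $x\in\{0,1\}^n$ indicate the observations that are not replaced. If $f(x)>\rho^m$, the minimizers stay bounded. If $f(x)<\rho^m$ and $h$ is explosive in a direction $v$ with $u=\|u\|v$, they can be made unbounded.*

PROOF. With $M$ the largest original $\|h_e\|$, we have $\Phi(\theta)\ge(2f(x)-1-\|u\|)\|\theta\|-2M$ and $\Phi(0)=0$. This gives the first claim. Along the sequence in the definition of explosiveness, uniformly for bounded $\theta$,
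$$\Phi(\theta+v)-\Phi(\theta)\le 2f(x)-1-\|u\|+o(1),$$
which gives the second. ■

Under this explosiveness condition, the complete design therefore has limiting BP equal to $1-\rho$.

### 1.2 Related work on hypergraphs

By Lemma 1.1, the issue is how far $f(x)$ must fall below $\bar x^m$ for some $x$. This is essentially the *negative discrepancy* of a hypergraph. Bollobás and Scott (2006) bound the product of the positive and negative discrepancies. Räty and Tomon (2024) obtain, in our normalization, the order $D^{-1/2}$ for the two-sided discrepancy and, in sparse hypergraphs, for the positive one. These results do not supply the sparse vertex set that breakdown requires.

The closest results in the required direction concern large cuts (Conlon, Fox, Kwan and Sudakov, 2019; Janzer and Portier, 2025). The latter are sharp when any two subsets share at most one point. We must allow arbitrary overlaps, and our designs for $m=3$ exploit them.

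### 1.3 The optimal order of the loss

For $D\ge2$ define
$$\delta_m(D)=\begin{cases}D^{-1},&m=2,\\ (D\log D)^{-1/2},&m=3,\\ D^{-1/2},&m\ge4.\end{cases}$$

**Theorem 1.1** *There are $c,C>0$, depending only on $m$ and $\|u\|$, such that the following hold for $n\ge m$ and $D\ge2$.*

(i) *If $h$ is explosive in a direction $v$ with $u=\|u\|v$, every design of size at most $Dn$ satisfies*
$$\mathrm{BP}(w)\le 1-\rho-c\,\delta_m(D)+n^{-1}.$$

(ii) *Some design of size at most $Dn$ satisfies, for every kernel and sample,*
$$\mathrm{BP}(w)\ge 1-\rho-C\{\delta_m(D)+\epsilon_n\},$$
*where $\epsilon_n=n^{-1}$ for $m\ne3$ and $\epsilon_n=n^{-1}\log n$ for $m=3$.*

In the ranges of $D$ given in the abstract, $n^{-1}$ and $\epsilon_n$ are negligible. Within those ranges, and under the assumption of (i), the theorem and its proof show the following.

- *Cost of a prescribed BP.* Coming within a small $t$ of $1-\rho$ takes order $n/t$ evaluations for $m=2$, order $n/(t^2\log(1/t))$ for $m=3$, and order $n/t^2$ for $m\ge4$.
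- *Random selection.* For $m\ge4$, uniformly sampled subsets attain the optimal order with probability at least $1-\exp(-n)$.
- *Triples are exceptional.* The order $D^{-1/2}$ can be improved by a factor $\sqrt{\log D}$, and by no more.

## 2 Examples and applications

**Example A** *Explosive kernels.* The Hodges-Lehmann kernel $(x_1+\dots+x_m)/m$ is explosive in every direction $v$: replace $X_i$ by $tv$ and let $t\to\infty$.

The dispersion kernel of Zhou and Serfling is the sample covariance matrix of its $m$ arguments. Replace $X_i$ by $tiz$, with $z$ a unit vector. Each affected evaluation becomes $c_et^2zz'+O(t)$ with $c_e>0$, so this kernel is explosive in direction $zz'$.

For the Theil-Sen slope in simple regression with distinct regressors, replace observation $i$ by $(M+i,ti)$, where $M$ exceeds all the regressors. Every affected slope tends to $+\infty$. Both parts of Theorem 1.1 thus apply to all three medians. ■

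**Example B** *A balanced design with a permanent loss.* Let $m=2$ and $u=0$, with $h$ explosive. Use the pairs $\{i,i+j\}$ modulo $n$, $1\le j\le D$, with equal weights. Put $k=\lceil D(3-\sqrt5)/2\rceil$, and let $n>2D$ be a multiple of $k+D$. Replace runs of $k$ observations separated by $D$ retained ones. In each period this affects $2Dk-\binom k2$ of $D(k+D)$ pairs, which is more than half. Hence
$$\mathrm{BP}\le \frac{k}{k+D}=\frac{5-\sqrt5}{10}+O(D^{-1}).$$
The bound tends to $0.276$, short of the complete value $0.293$, although $N/n\to\infty$ and all observations are used equally often. ■

**Example C** *The best pairs under bounded replication.* Let $m=2$, let $h$ be as in Theorem 1.1(i), and let $t\ge2$ divide $n$. Let $w^*$ be uniform on the pairs lying within $n/t$ disjoint blocks of size $t$, so that $D=(t-1)/2$. We claim that *every design using each observation in at most $t-1$ pairs has* $\mathrm{BP}(w)\le \mathrm{BP}(w^*)+1/n$.

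Let $\varphi$ interpolate linearly the values $\varphi(j/t)=j(j-1)/(t(t-1))$, and define $y^*$ by $\varphi(y^*)=\rho^2$. Convexity gives $f(x)\ge\varphi(\bar x)$ on $\{0,1\}^n$ for $w^*$. Thus $\mathrm{BP}(w^*)\ge1-y^*$.

By Hajnal and Szemerédi (1970), a graph on $n$ vertices with maximum degree below $t$ splits into $t$ independent sets of size $n/t$. Apply this to $w$. Order the sets at random, order each internally at random, and retain the first $ny$ observations. Each selected pair is retained with probability $\varphi(y)$. Hence $\mathrm{BP}(w)\le1-y^*+1/n$, proving the claim.

Since $\varphi(y)=y^2-y(1-y)/(t-1)+O(t^{-2})$, we also obtain
$$\mathrm{BP}(w^*)=1-\rho-\frac{1-\rho}{4D}+O(D^{-2}+n^{-1}).$$
For the median, blocks of 21 give BP at least $2/7\approx0.286$ from $10n$ evaluations. ■

**Remark A** *Scope.* The logarithmic gain for triples is asymptotic, and our construction uses very large blocks. Data-dependent designs are not treated. Part (i) is not asserted for the multiple regression kernel of Zhou and Serfling. ■

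## 3 Proof of Theorem 1.1

Constants implied by $\lesssim$ depend only on $m$ and $\rho$. For arrays, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are Euclidean, and $T_i$ is the slice with first index $i$. Arrays also act as multilinear forms. The *flattening* $T_{(I)}$ is the matrix whose rows are indexed by the positions in $I$ and whose columns are indexed by the other positions.

### 3.1 A bound for every design

Put $a=(1+\rho)/2$, $p=(1+a)/2$, $\eta=(1-a)/2$, and $w(S)=\sum_{e\supset S}w_e$. In Lemmas 3.1 and 3.2 we assume that, for some $0<s\le(1-a)/4$,
$$f(x)\ge\bar x^m-s,\qquad x\in[a,1]^n. \tag{1}$$
By Jensen's inequality, every centered random vector $Z$ with all $|Z_i|\le\eta$ then satisfies
$$\Psi(Z):=Ef(p\mathbf 1+Z)-p^m=\sum_{|S|\ge2}p^{m-|S|}w(S)\,E\prod_{i\in S}Z_i\ \ge\ -s. \tag{2}$$

Our first lemma adapts three known devices: removal of heavy pairs (Conlon et al., 2019), use of the negative eigenspace (Räty, Sudakov and Tomon, 2023), and Gaussian rounding with quadratic error (Janzer and Portier, 2025).

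**Lemma 3.1** *There are a constant $K\ge1$ and a set $V\subset[n]$, omitting at most $n/(8m)$ indices, such that, with $\beta=Ks/n$,*
$$w(\{i\})\lesssim 1/n,\qquad w(\{i,j\})\le\beta\qquad(i\ne j\text{ in }V).$$
*The matrix $W=(w(\{i,j\}))_{i,j\in V}$, with its diagonal set to zero, satisfies*
$$|\langle W,\Gamma\rangle|\lesssim s\|\Gamma\|_{\rm op}\quad\text{for every matrix }\Gamma. \tag{3}$$

PROOF. Take a maximal family $\mathcal M$ of disjoint pairs with $w(\{i,j\})>\beta$. On these pairs put $Z_i=-Z_j=\pm\eta$, with independent fair signs, and put $Z_i=0$ elsewhere. If $e$ contains $k_e$ of the pairs, then
$$\Psi(Z)=p^m\sum_ew_e\{(1-\eta^2/p^2)^{k_e}-1\}\le-p^{m-2}\eta^2|\mathcal M|\beta/m .$$
By (2), $|\mathcal M|\lesssim n/K$. Delete these pairs, and also the at most $n/(16m)$ indices with $w(\{i\})>16m^2/n$. For large $K$ this gives $V$. Note that, for any $\gamma_{ij}\ge0$,
$$\sum_{S\subset V}w(S)\sum_{\{i,j\}\subset S}\gamma_{ij}\le2^m\beta\sum_{\{i,j\}\subset V}\gamma_{ij}. \tag{4}$$

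Let $\Pi$ project onto the negative eigenspace of $W$, and let $\xi\sim N(0,\Pi)$. Put $Z_i=(\eta/2)\exp(\Pi_{ii}/2)\sin\xi_i$ on $V$, and zero elsewhere. Then $EZ_iZ_j=(\eta/2)^2\sinh\Pi_{ij}$. By Lemma A.1, the moment for $|S|\ge3$ is $O(\sum_{\{i,j\}\subset S}\Pi_{ij}^2)$. Hence (2) and (4) give
$$-\langle W,\Pi\rangle\lesssim s+\beta\|\Pi\|^2\lesssim s.$$
As $W$ has trace zero, its absolute eigenvalues sum to $-2\langle W,\Pi\rangle$, and (3) follows. ■

Now let $m\ge3$ and $r=\min(m,4)$. Put $\Theta=\sqrt{\log(1/s)}$ if $m=3$, and $\Theta=1$ otherwise. For $U\subset V$, let $A^U$ be the array on $U^r$ with entries $w(\{i_1,\dots,i_r\})$ at distinct indices and zero elsewhere. The next lemma is the main step.

**Lemma 3.2** *If $R\ge\beta$ and $\|A^U_i\|\le R$ for all $i\in U$, then $\|A^U\|^2\lesssim Rs\Theta$.*

PROOF. We construct a random vector for each spectral scale $\mu$ of the array, and add the resulting inequalities (2) with weights $1/\mu$.

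*Spectral decomposition.* Put $T=A^U/R$ and $G=T_{(1)}T_{(1)}'$, so that $G_{ii}\le1$. The squared operator norm of a nonnegative matrix is at most its largest row sum times its largest column sum. Lemma 3.1 therefore gives
$$\|G\|_{\rm op}\lesssim\frac{\beta}{nR^2}\le\frac1s,\qquad \|T_{(I)}\|_{\rm op}\lesssim\frac\beta R\le1\quad(r=4,\ |I|=2). \tag{5}$$

Choose $L\lesssim\log(1/s)$ with $2^L>1+\|G\|_{\rm op}$. For $\mu=1,2,4,\dots,2^{L-1}$, let $P_\mu$ be the spectral projection of $I+G$ for $[\mu,2\mu)$. Define $P_{\le\mu}$ and $P_{\ge\mu}$ by summation, and put
$$T^\mu=\big(P_{\le\mu}\otimes P_\mu\otimes P_{\ge\mu}^{\otimes(r-2)}\big)T,\qquad T^*=\sum_\mu T^\mu .$$
The array $T^*$ is an orthogonal projection of $T$ that retains all components whose $r$ scales are nondecreasing. By symmetry of $T$,
$$\|T\|^2/r!\le\|T^*\|^2=\langle T,T^*\rangle\le n.$$
Also $\|T_i^*\|^2=\sum_\mu\|T_i^\mu\|^2$.

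Obtain $B^\mu$ from $T^\mu$ by setting to zero each slice $i$ with $\|T^*_i\|>2$. For such $i$ we have $\langle T_i,T_i^*\rangle\le\|T_i^*\|^2/2$. Consequently
$$\sum_\mu\langle T,B^\mu\rangle\ge\tfrac12\|T^*\|^2,\qquad\sum_\mu\|B^\mu\|^2\le\|T^*\|^2,\qquad\sum_\mu\|B_i^\mu\|^2\le4. \tag{6}$$

The flattenings $B^\mu_{(1)}$ and $B^\mu_{(2)}$ have squared operator norm at most $2\mu$. Together with (5), this shows that Lemma A.2 applies to $B^\mu$ with $\lambda\lesssim\mu$. Moreover, $T^\mu_{(1)}(T^\mu_{(1)})'\preceq P_{\le\mu}G$ and $\sum_\mu\mu^{-1}P_{\le\mu}G\preceq4I$. The same slices were deleted at every scale, so
$$\sum_\mu\mu^{-1}B^\mu_{(1)}(B^\mu_{(1)})'\preceq4I. \tag{7}$$

*The random vectors.* Fix $\mu$, suppressing it in the notation for now. Let $\Pi_2=P_\mu$ and $\Pi_3=\Pi_4=P_{\ge\mu}$. Put
$$(\sigma_2^2,\sigma_3^2)=(\mu,\mu/L)\ \text{ if }r=3,\qquad \sigma_2^2=\sigma_3^2=\sigma_4^2=\mu^{2/3}\ \text{ if }r=4.$$
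Then $\prod_{\alpha=2}^r\sigma_\alpha=\kappa\mu$, where $\kappa=L^{-1/2}$ or $1$, respectively. For $2\le\alpha\le r$ let $\Sigma^\alpha=\sigma_\alpha^2\Pi_\alpha$. Since $\mu P_{\ge\mu}\preceq I+G$, its diagonal entries are at most 2. Furthermore
$$\sum_\mu\mu^{-1}\Sigma^\alpha\preceq CI,\qquad\sum_\mu\mu^{-1}\|\Sigma^\alpha\|^2\le\sum_\mu\mu\operatorname{tr}P_{\ge\mu}\le2\operatorname{tr}(I+G)\le4n. \tag{8}$$
The first bound is where the two cases differ. For $r=4$ it follows from $\sum_\mu\mu^{-1/3}<\infty$, while for $r=3$ it uses the division by $L$.

Take independent standard Gaussian vectors $g^2,\dots,g^r$ on $U$ and a small constant $\varepsilon\in(0,1)$. Define
$$Y_i^1=\varepsilon B_i(g^2,\dots,g^r),\qquad Z_i^1=-\sin Y_i^1,$$
$$Y^\alpha=\sigma_\alpha\Pi_\alpha g^\alpha,\qquad Z_i^\alpha=\exp(\Sigma_{ii}^\alpha/2)\sin Y_i^\alpha\qquad(2\le\alpha\le r).$$
The vector $Z=(\eta/10)\sum_{\alpha=1}^rZ^\alpha$, extended by zero outside $U$, is admissible in (2).

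In the expansion of $\Psi(Z)$, each index of $S$ receives a type $\alpha$. Let $n_\alpha$ count the indices of that type. Reversing the sign of $g^\alpha$ shows that the moment vanishes unless all $n_\alpha$ have the same parity. Three kinds of terms remain.

*(a) Pairs of equal type.* For $\alpha\ge2$ we have $EZ_i^\alpha Z_j^\alpha=\Sigma^\alpha_{ij}+O((\Sigma_{ij}^\alpha)^2)$. By (3), (4) and (8), these terms total $O(s)$ when summed with weights $1/\mu$.

Let $\Gamma^\mu$ be the covariance matrix of $Z^1$. Lemma A.2 gives
$$\Gamma^\mu\preceq2B_{(1)}B_{(1)}'+C\mu\operatorname{diag}(\|B_i\|^2).$$
Thus $\sum_\mu\mu^{-1}\Gamma^\mu\preceq CI$ by (6) and (7). By (3), type 1 also contributes $O(s)$.

*(b) One index of each type.* These terms add to a positive constant times $R\,ET(Z^1,\dots,Z^r)$. Since $EZ^\alpha(g^\alpha)'=\sigma_\alpha\Pi_\alpha$,
$$ET(Y^1,Z^2,\dots,Z^r)=\varepsilon\kappa\mu\langle T,B\rangle.$$
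The Gaussian Poincaré inequality gives $\operatorname{Cov}Z^\alpha\preceq9\sigma_\alpha^2I$ for $\alpha\ge2$. By independence, $T_i(Z^2,\dots,Z^r)$ has $L^2$ norm $O(\kappa\mu)$. By Gaussian hypercontractivity, $\sin Y_i^1-Y_i^1$ has $L^2$ norm $O(\varepsilon^3\|B_i\|^3)$. Cauchy-Schwarz and (6) now yield
$$\sum_\mu\mu^{-1}ET(Z^1,\dots,Z^r)\le-\kappa(\varepsilon/2-C\varepsilon^3)\|T^*\|^2\le-c\,\|T\|^2/\Theta, \tag{9}$$
once $\varepsilon$ is fixed small enough.

*(c) All other terms.* These occur only when $r=4$. Let $J_2$ consist of the indices in $S$ of type 1 or 2, and let $J_3,J_4$ consist of those of types 3 and 4. Conditionally on the Gaussian vectors other than $g^\alpha$, the pair $(Y^1,Y^\alpha)$ is centered Gaussian and the other fields are constant. We apply Lemma A.1 conditionally, with $J=J_\alpha$.

The conditional covariances that enter are those between types $(\alpha,\alpha)$ and $(1,\alpha)$, and also $(1,1)$ when $\alpha=2$. Let $\gamma_{ij}$ be the sum of their expected squares for the pair $\{i,j\}$, over $\alpha=2,3,4$. The three sorts contribute to $\sum\gamma_{ij}$ at most constant multiples of $\|\Sigma^\alpha\|^2$, $\sigma_\alpha^2\|B\|^2$ and, by Lemma A.2, $\mu\|B\|^2$. By (6) and (8),
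$$\sum_\mu\mu^{-1}\sum_{\{i,j\}}\gamma_{ij}\lesssim n. \tag{10}$$

We claim that each moment is $O(\gamma_S)$, where $\gamma_S=\sum_{\{i,j\}\subset S}\gamma_{ij}$. If some $|J_\alpha|\ge3$, this is Lemma A.1(ii).

Otherwise, since (a) and (b) are excluded, all $n_\alpha$ are even and at least two of the $J_\alpha$ have two elements. One of them is $J_3$ or $J_4$, say $J_3=\{k,l\}$. By Lemma A.1(iii), the moment equals $\Sigma^3_{kl}M'+O(\gamma_S)$, where $M'$ is the unconditional moment with $k,l$ removed. Lemma A.1(i), applied to another nonempty $J_\alpha$, gives $|M'|\lesssim\gamma_S^{1/2}$. Also $|\Sigma^3_{kl}|\le\gamma_S^{1/2}$, so the claim holds. By (4) and (10), these terms total $O(\beta n)=O(s)$.

Since $\sum_\mu\mu^{-1}\le2$, combining (2) with (a)–(c) gives $-2s\le Cs-cR\|T\|^2/\Theta$. This is the assertion. ■

PROOF OF THEOREM 1.1(i). Put $\rho_1=1-\mathrm{BP}(w)+1/n$. By Lemma 1.1, $f(x)\ge\rho^m$ for all $x\in\{0,1\}^n$ with $\bar x=\rho_1$.

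This extends to $x\in[0,1]^n$ with $\bar x=\rho_1$, by the pipage argument of Ageev and Sviridenko (2004). Indeed, $f$ is concave along a transfer of mass between two coordinates, so fractional coordinates can be eliminated without increasing $f$. The constant vector then gives $\rho_1\ge\rho$.

We must show that $\rho_1-\rho\gtrsim\delta_m(D)$, and may suppose that $\rho_1\le a$. By homogeneity, for $x\in[a,1]^n$,
$$f(x)\ge(\rho/\rho_1)^m\bar x^m\ge\bar x^m-m(\rho_1-\rho)/\rho.$$
It therefore suffices to show that (1), with $0<s\le(1-a)/4$, forces $s\gtrsim\delta_m(D)$.

Apply (1) to the vector equal to 1 on a set $U$ and to $a$ elsewhere. This shows that the subsets not contained in $U$ have total weight at most $m|U^c|/n+s/(1-a)$. Hence
$$\sum_{e\subset U}w_e\ge\tfrac12\qquad\text{whenever }|U^c|\le n/(4m). \tag{11}$$
For $m=2$, taking $U=V$ gives $1/2\le Dn\beta=KDs$, as required.

For $m\ge3$, put $R_j=2^jK_1s\Theta/n$ with a large constant $K_1\ge K$. Start with $U=V$ and with $j$ so large that all slices have norm at most $R_j$. Delete the indices whose slices have norm above $R_{j-1}$. By Lemma 3.2 there are $O(2^{-j}n/K_1)$ of them. Repeat, decreasing $j$, until all slices have norm at most $R_0$.

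For large $K_1$, at most $n/(8m)$ indices are deleted in all. So (11) applies to the final set, and
$$\frac{K_1^2s^2\Theta^2}{n}=nR_0^2\ge\|A^U\|^2\ge\sum_{e\subset U}w_e^2\ge\frac1{4Dn}.$$
For $m\ge4$ this is $s\gtrsim D^{-1/2}$. For $m=3$ it is $s^2\log(1/s)\gtrsim1/D$. The latter implies $s\gtrsim1/D$, hence $\log(1/s)\lesssim\log D$, and hence $s\gtrsim(D\log D)^{-1/2}$. ■

### 3.2 Designs attaining the bound

For $\Lambda\ge1$ and $z\in\mathbb R^b$, define the norm
$$|z|_\Lambda=\max\{b^{-1/2}\|z\|,\ \Lambda^{-1/2}\max_i|z_i|\}.$$

**Lemma 3.3** *Let $q\ge2$ divide $b_0$ and $b$, where $b_0\le b$ and $q^5\Lambda^3\le b_0b$. There is a set $\mathcal T\subset[b_0]\times[b]^2$ of $b_0b^2/q$ triples, with all two-dimensional marginals uniform, such that for all $z,y,y'$,*
$$\Big|\operatorname*{avg}_{(i,j,k)\in\mathcal T}z_iy_jy'_k-\bar z\,\bar y\,\bar y'\Big|\le C_0\sqrt{\frac q{b_0b}}\;|z|_\Lambda|y|_\Lambda|y'|_\Lambda .$$
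*The constant $C_0$ is absolute.*

PROOF. Cut each index range into runs of length $q$. In each resulting box, choose independent uniform bijections $\pi_1,\pi_2,\pi_3$ from its sides to $\mathbb Z_q$. Keep the triples with $\pi_1(i)+\pi_2(j)+\pi_3(k)=0$. This gives the stated size and marginals.

Fix $z,y,y'$ in the unit balls. A box contributes to $\sum(1_{\mathcal T}-1/q)z_iy_jy'_k$ the centered variable
$$\zeta=q^{-1}\sum_{\chi\ne1}\hat z(\chi)\hat y(\chi)\hat y'(\chi).$$
Here $\chi$ runs over the characters of $\mathbb Z_q$, $\hat z(\chi)=\sum_iz_i\chi(\pi_1(i))$ is summed over the run, and the other factors are analogous.

Shifting $\pi_1$ shows that distinct characters give uncorrelated terms. Also
$$E|\hat z(\chi)|^2=\sum_iz_i^2-(q-1)^{-1}\sum_{i\ne i'}z_iz_{i'}\le2\sum_iz_i^2.$$
The variances of the independent variables $\zeta$ thus total at most $8b_0b^2/q$, and $|\zeta|\le2q^2\Lambda^{3/2}$. By Bernstein's inequality, except with probability $2\exp(-9b)$,
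$$\Big|\sum\zeta\Big|\le C\big(\sqrt{b_0b^3/q}+q^2\Lambda^{3/2}b\big)\le2C\sqrt{b_0b^3/q}.$$

The three unit balls have $1/4$-nets, in their own norms, with at most $9^b$ points each. Some realization satisfies the bound on the product of these nets. By trilinearity it satisfies four times the bound on the balls. Divide by $|\mathcal T|$. ■

PROOF OF THEOREM 1.1(ii). By Lemma 1.1, it suffices to arrange that
$$f(x)\ge\rho^m+m\rho^{m-1}(\bar x-\rho)-Cs,\qquad x\in\{0,1\}^n, \tag{12}$$
with $s\lesssim\delta_m(D)+\epsilon_n$. By convexity, $f(x)\ge\bar x^m-Cs$ implies (12). Also, designs on the blocks of a partition may be combined, with weights proportional to block sizes, and (12) is preserved.

*The case $m=2$.* Let $t=\min(\lfloor D\rfloor,n)$. Partition $[n]$ into blocks with sizes in $[t,2t)$, and use all pairs within each. The size is at most $Dn$, and each block has $f(x)\ge\bar x^2-1/t$.

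*The case $m\ge4$.* Draw $N=\lfloor Dn\rfloor$ independent uniform subsets. Then $Ef(x)\ge\bar x^m-m^2/n$. By Hoeffding's inequality, $f(x)\ge Ef(x)-\sqrt{n/N}$ for all $x\in\{0,1\}^n$, except with probability $2^n\exp(-2n)\le\exp(-n)$.

*The case $m=3$.* For a large integer $L$ put
$$q=L^2,\qquad\Lambda=L4^L,\qquad n_0=q^3\Lambda^3,\qquad s=L/n_0 .$$
We first construct a design on a block of $n'\in[n_0,2n_0)$ observations. Identify these with consecutive intervals of length $1/n'$, so that $x$ becomes a function on $[0,1)$.

Divide $[0,1)$ into $L$ equal intervals, called *classes*. Divide class $\ell$ into $b_\ell=n_0/(L4^\ell)$ equal *cells*. Separately, divide $[0,1)$ into $b_0=n_0/\Lambda$ equal *groups*. Lemma 3.3 supplies sets $\mathcal T_\ell\subset[b_0]\times[b_\ell]^2$ for $1\le\ell\le L$. Define laws on $[0,1)^3$ as follows, all choices being uniform.

- Under $\nu_0$, choose $\ell$, then $(i,j,k)\in\mathcal T_\ell$, then independent points from group $i$ and from cells $j,k$ of class $\ell$.
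- Under $\nu_*$, choose a group and three independent points in it.
- Under $\nu_\ell$, choose a cell of class $\ell$ and three independent points in it.

Put
$$\nu=\nu_0+C_0s\big(\Lambda\nu_*+\operatorname{avg}_\ell4^\ell\nu_\ell\big).$$

Suppose that $\bar x\ge1/2$. Let $\bar x_\ell$ be the class means and $\tau^2$ their variance. Let $\sigma^2$ be the variance of the group means, and $\sigma_\ell^2$ that of the cell means within class $\ell$. Put $\tilde\sigma=\max(\sigma,\Lambda^{-1/2})$, and define $\tilde\sigma_\ell$ likewise. Because the two-dimensional marginals are uniform, centering the vectors does not change the left side in Lemma 3.3. Therefore
$$\int x^{\otimes3}d\nu_0\ge\bar x^3+\frac{\tau^2}2-C_0s\sqrt\Lambda\,\tilde\sigma\;L^{-1/2}\sum_\ell2^\ell\tilde\sigma_\ell^2 .$$

The geometric growth of the cells now produces the gain. Since $\tilde\sigma_\ell\le1$,
$$\Big(\sum_\ell2^\ell\tilde\sigma_\ell^2\Big)^2\le2\sum_\ell2^\ell\tilde\sigma_\ell^2\sum_{j\le\ell}2^j\le4\sum_\ell4^\ell\tilde\sigma_\ell^2,$$
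whereas Cauchy-Schwarz would cost a factor $L$. The arithmetic-geometric mean inequality then gives
$$\int x^{\otimes3}d\nu_0\ge\bar x^3+\frac{\tau^2}2-C_0s\big(\Lambda\sigma^2+\operatorname{avg}_\ell4^\ell\sigma_\ell^2+2\big). \tag{13}$$

For $t\ge0$ we have $t^3\ge\bar x^3+3\bar x^2(t-\bar x)+(t-\bar x)^2$. Hence
$$\int x^{\otimes3}d\nu_*\ge\bar x^3+\sigma^2,\qquad\int x^{\otimes3}d\nu_\ell\ge\bar x^3-3|\bar x_\ell-\bar x|+\sigma_\ell^2 .$$
These cancel the variances in (13). With $|\nu|$ the total mass, and using $s\Lambda^2\le1$,
$$\int x^{\otimes3}d\nu\ge|\nu|\bar x^3+\tau^2/2-3C_0s\Lambda\tau-2C_0s\ge|\nu|\bar x^3-Cs.$$

Two of the three points fall in the same observation with probability at most $3L/n_0$, $3/\Lambda$ and $3/4^\ell$ under $\nu_0$, $\nu_*$ and $\nu_\ell$, respectively. Such triples have total $\nu$-mass $O(s)$. Deleting them and normalizing gives a design with $f(x)\ge\bar x^3-Cs$ whenever $\bar x\ge1/2$. For $\bar x<1/2$ the right side of (12) is negative, because $\rho>3/4$. Thus (12) holds on the block.

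An interval of length $t/n_0$, $t\ge1$, meets at most $4t$ observations. The design therefore has size at most
$$64\sum_\ell\frac{b_0b_\ell^2}{q}\Lambda16^\ell+128\,n_0\Lambda^2\le65\,n_0^3/L^3 .$$

Finally, take the largest $L$ with $65n_0^2/L^3\le D$ and $n_0\le n$, and partition $[n]$ into blocks with sizes in $[n_0,2n_0)$. The combined design has size at most $Dn$. Since $n_0=L^964^L$, maximality gives $n_0\asymp n$ or $n_0^2/L^3\asymp D$. In the first case $s\lesssim n^{-1}\log n$. In the second, $s\asymp(DL)^{-1/2}\asymp(D\log D)^{-1/2}$. If no sufficiently large $L$ is available, then $D$ or $n$ is bounded, and the assertion follows by enlarging $C$. ■

## Appendix A: Inequalities for sines of Gaussian forms

**Lemma A.1** *Let $(\xi_i)_{i\in S}$ be centered Gaussian with covariances $c_{ij}$, and put $M(S)=E\prod_{i\in S}\sin\xi_i$. For nonempty $J\subset S$, let $\gamma$ be the sum of $|c_{ij}|$ over the pairs of distinct indices that meet $J$. Then*

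(i) $|M(S)|\le\gamma$;

(ii) *if $|J|\ge3$, then $|M(S)|\le\gamma^2$;*

(iii) *if $J=\{k,l\}$, then $|M(S)-c_{kl}\exp\{-(c_{kk}+c_{ll})/2\}M(S\setminus J)|\le\gamma^2$.*

PROOF. We use the standard Gaussian interpolation. Multiply the covariances counted in $\gamma$ by $t\in[0,1]$. The result is a convex combination of covariance matrices. The corresponding moment $M_t$ satisfies
$$M_t'=\sum c_{ij}\,E_t\,\partial_i\partial_j\prod_k\sin\xi_k,$$
summed over those pairs. Thus $|M_t'|\le\gamma$, and likewise $|M_t''|\le\gamma^2$.

At $t=0$, each $\xi_j$ with $j\in J$ is independent of all the other variables. Any expectation containing such a factor $\sin\xi_j$ undifferentiated then vanishes. All three statements follow from Taylor's formula. ■

**Lemma A.2** *Let $B$ be an array of order $r\in\{3,4\}$ with all $\|B_i\|\le2$. Suppose that $\|B_{(I)}\|_{\rm op}^2\le\lambda$ whenever $1\in I$ and $2\notin I$. For independent standard Gaussian vectors, put $b_i=B_i(\cdot,g^3,\dots,g^r)$ and $\xi_i=\langle b_i,g^2\rangle$. Then, for an absolute constant $C$ and every vector $y$,*
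$$E\sum_{i,j}\langle b_i,b_j\rangle^2\le C\lambda\|B\|^2,\qquad E\Big(\sum_iy_i(\sin\xi_i-\xi_i)\Big)^2\le C\lambda\sum_iy_i^2\|B_i\|^2 .$$

PROOF. All functions below are smooth with polynomially bounded derivatives. For a standard Gaussian vector $g$ and vector-valued $U_k$, integration by parts gives the divergence identity (Nualart, 2006, Section 1.3)
$$E\Big\|\sum_k(g_kU_k-\partial_kU_k)\Big\|^2=E\sum_k\|U_k\|^2+E\sum_{k,k'}\langle\partial_{k'}U_k,\partial_kU_{k'}\rangle .$$
Consequently
$$E\Big\|\sum_kg_kU_k\Big\|^2\le2E\Big\|\sum_k\partial_kU_k\Big\|^2+2E\sum_k\|U_k\|^2+2E\sum_{k,k'}\|\partial_{k'}U_k\|^2 .$$

Let $r=4$, and let $F_i$ be scalar functions of the Gaussian vectors. The $j$th coordinate of $\sum_iF_ib_i$ is $\sum_{i,k,l}B_{ijkl}g^3_kg_l^4F_i$. Apply the last inequality in $g^3$ and then in $g^4$, obtaining nine terms.

In each term, $i$ is summed inside the square and $j$ outside. Each of $k,l$ is either summed inside, against a derivative of $F_i$, or summed outside. Any further derivative index is summed outside. Each term is therefore controlled by a flattening that separates positions 1 and 2, and
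$$E\Big\|\sum_iF_ib_i\Big\|^2\le C\lambda\sum_iE\big(F_i^2+\|\nabla_3F_i\|^2+\|\nabla_4F_i\|^2+\|\nabla_3\nabla_4F_i\|^2\big). \tag{A.1}$$
For $r=3$, one application gives (A.1) without the terms involving $\nabla_4$.

With $F_i=\xi_i$, the left side of (A.1) equals $E\sum_{i,j}\langle b_i,b_j\rangle^2$, and each term on the right has expectation $\|B_i\|^2$. This proves the first inequality.

The sum in the second inequality is odd in $g^2$. By the Poincaré inequality in $g^2$, its second moment is at most the left side of (A.1) with $F_i=y_i(\cos\xi_i-1)$. For this choice,
$$|F_i|\le|y_i\xi_i|,\qquad\|\nabla_\alpha F_i\|\le|y_i|\,\|\nabla_\alpha\xi_i\|,$$
$$\|\nabla_3\nabla_4F_i\|\le|y_i|\big(\|\nabla_3\nabla_4\xi_i\|+\|\nabla_3\xi_i\|\,\|\nabla_4\xi_i\|\big).$$
By hypercontractivity and $\|B_i\|\le2$, each has second moment $O(y_i^2\|B_i\|^2)$. ■

## References

Ageev, A. A., Sviridenko, M. I., 2004. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. J. Comb. Optim. 8, 307–328.

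Blom, G., 1976. Some properties of incomplete U-statistics. Biometrika 63, 573–580.

Bollobás, B., Scott, A. D., 2006. Discrepancy in graphs and hypergraphs. In: More Sets, Graphs and Numbers, Springer, 33–56.

Brown, B. M., Kildea, D. G., 1978. Reduced U-statistics and the Hodges-Lehmann estimator. Ann. Statist. 6, 828–835.

Conlon, D., Fox, J., Kwan, M., Sudakov, B., 2019. Hypergraph cuts above the average. Israel J. Math. 233, 67–111.

Hajnal, A., Szemerédi, E., 1970. Proof of a conjecture of P. Erdős. In: Combinatorial Theory and Its Applications II, North-Holland, 601–623.

Hössjer, O., 1996. Incomplete generalized L-statistics. Ann. Statist. 24, 2631–2654.

Janzer, O., Portier, J., 2025. Nearly tight bounds for MaxCut in hypergraphs. arXiv:2511.08501.

Kemperman, J. H. B., 1987. The median of a finite measure on a Banach space. In: Dodge, Y. (Ed.), Statistical Data Analysis Based on the $L_1$-Norm and Related Methods, North-Holland, 217–230.

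Konen, D., Paindaveine, D. On the robustness of spatial quantiles. Ann. Inst. Henri Poincaré Probab. Stat.

Kong, X., Zheng, W., 2020. Design based incomplete U-statistics. arXiv:2008.04348.

Nualart, D., 2006. The Malliavin Calculus and Related Topics, Second Edition. Springer, Berlin.

Räty, E., Sudakov, B., Tomon, I., 2023. Positive discrepancy, MaxCut, and eigenvalues of graphs. arXiv:2311.02070.

Räty, E., Tomon, I., 2024. Bisection width, discrepancy, and eigenvalues of hypergraphs. arXiv:2409.15140.

Rousseeuw, P. J., 1993. A resampling design for computing high-breakdown regression. Statist. Probab. Lett. 18, 125–128.

Zhou, W., Serfling, R., 2008. Multivariate spatial U-quantiles: a Bahadur-Kiefer representation, a Theil-Sen estimator for multiple regression, and a robust dispersion estimator. J. Statist. Plann. Inference 138, 1660–1678.
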